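# A short proof of the converse Lyapunov theorem for time-discounted i-iIOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiller and Müller showed that the time-discounted integral version of incremental input/output-to-state stability (i-iIOSS) holds if and only if there is a continuous i-iIOSS Lyapunov function. They assume a global Osgood-type condition on the dynamics and a global modulus of continuity for the output map. We give a short, self-contained proof under the same assumptions. It averages a monotone family of storage functions and obtains continuity of the average from a single comparison inequality. This avoids bounding the inputs, states, or outputs along near-optimal trajectories. The Lyapunov function retains any positive discount factor of the given i-iIOSS estimate, together with its input gain.

**Index Terms.** Converse Lyapunov theorems, incremental stability, detectability, storage functions, nonlinear systems.

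## I. Introduction

Incremental input/output-to-state stability (i-IOSS), introduced in [1], expresses detectability by requiring two trajectories to approach each other whenever their inputs and outputs do. A converse Lyapunov theorem for its time-discounted form in discrete time is given in [2]. In continuous time, Schiller and Müller [3] introduced the discounted integral property i-iIOSS. They showed that it is equivalent to the existence of a continuous Lyapunov function under global regularity conditions on the system (Assumptions 1 and 2 below). The input sets need not be compact.

The construction in [3] builds on [2] and on the non-incremental result of Ingalls [4]. It is a supremum over inputs and time, in the spirit of Willems' available storage [5], and most of the work lies in showing that this supremum is continuous. In [3], near-optimal horizons and input energies are bounded first. From these, bounds on the state and output differences are derived, so that the gains can be restricted to compact intervals, where they are uniformly continuous. Initial states on the diagonal are treated separately. Recent converse theorems for infinite-dimensional systems address other properties, namely bounded reachability sets [6] and output-to-state stability without inputs [7]. We know of no other proof of the theorem in [3].

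In this note, we prove that theorem, under its original assumptions (Section II), without showing that any supremum is continuous (Section III). We define storage functions $V_\theta$, $\theta\in[0,1]$, in which a larger $\theta$ lowers the terminal reward and raises the output cost. A small change of the initial states is outweighed by a small increase of $\theta$:
$$
V_{\theta+\epsilon}(z)\le V_\theta(\tilde z)\qquad\text{for }\tilde z\text{ close to }z .
$$
Integrating over $\theta$ shows that $U=\int_0^1V_\theta\,d\theta$ is continuous. The energy, state, and output bounds and the separate diagonal case are no longer needed. Dropping the output bound also closes a gap in the original argument (Remark 2). In addition, a discount factor $\lambda\in(0,1)$ is preserved, whereas [3] obtains $\sqrt\lambda$ (Remark 1).

The ingredients have precedents. Averaging a monotone family to gain continuity is the device by which Hawking constructed time functions on stably causal spacetimes [8], cf. also [9]. Subtracting a threshold to cut off long horizons is classical in converse Lyapunov theory; see [6] for a recent use of such thresholds. Our scalar estimate is a form of the weak triangle inequality [10], and the trajectory estimate is due to Osgood and Bihari [11], [12]. Our contribution is the family $V_\theta$, which lets these tools replace the compactness argument.

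*Notation:* We write $|\cdot|$ for the Euclidean norm and $a^+:=\max\{a,0\}$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero. We set $0^0:=1$.

## II. Setup and Preliminaries

The setting is that of [3]. Let $\mathcal X\subseteq\mathbb R^n$, $\mathcal U\subseteq\mathbb R^m$, and $\mathcal D\subseteq\mathbb R^q$ contain the origin, and consider
$$
\dot x=f(x,u,d),\qquad y=h(x,u,d), \tag{1}
$$
where $f$ and $h$ map $\mathcal X\times\mathcal U\times\mathcal D$ into $\mathbb R^n$ and $\mathbb R^p$, respectively. The signals $u$ and $d$ belong to the sets $\mathcal M_{\mathcal U}$ and $\mathcal M_{\mathcal D}$ of measurable, locally essentially bounded functions from $\mathbb R_{\ge0}$ to $\mathcal U$ and $\mathcal D$. The state and output generated from $\chi\in\mathcal X$ are written $x(t,\chi,u,d)$ and $y(t,\chi,u,d)$.

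As is implicit in [3], outputs are taken to be measurable and solutions do not leave $\mathcal X$. The latter means that local solutions in $\mathcal X$ exist and that a maximal solution can end in finite time only by becoming unbounded. For $\mathcal X=\mathbb R^n$, this follows from Assumption 1 by Carathéodory's existence and continuation theorems [13, Sec. I.5]. For general $\mathcal X$, it is presupposed by Definitions 1 and 2, which refer to solutions at all times $t\geq0$.

**Assumption 1.** We have $f(0,0,0)=0$, and on $\mathcal X\times\mathcal U\times\mathcal D$,
$$
|f(x_1,u_1,d_1)-f(x_2,u_2,d_2)|\le\kappa_1\big(|(x_1,u_1,d_1)-(x_2,u_2,d_2)|\big). \tag{2}
$$
Here $\kappa_1:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous and non-decreasing, vanishes exactly at zero, and satisfies
$$
\int_0^1\frac{ds}{\kappa_1(3s)}=\infty,\qquad\int_1^\infty\frac{ds}{\kappa_1(3s)}=\infty. \tag{3}
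$$

**Assumption 2.** There is $\kappa_2\in\mathcal K_\infty$ such that, on $\mathcal X\times\mathcal U\times\mathcal D$,
$$
|h(x_1,u_1,d)-h(x_2,u_2,d)|\le\kappa_2\big(|(x_1,u_1)-(x_2,u_2)|\big). \tag{4}
$$

Assumption 1 enters only through the following standard fact, which is proved in Appendix A. It compares trajectories driven by the *same* inputs.

**Proposition 1.** Under Assumptions 1 and 2, solutions of (1) are unique and exist on $\mathbb R_{\ge0}$. Moreover, for all $T,\eta>0$ there is $\delta>0$ such that
$$
|x(t,\chi,u,d)-x(t,\tilde\chi,u,d)|\le\eta,\qquad|y(t,\chi,u,d)-y(t,\tilde\chi,u,d)|\le\eta \tag{5}
$$
for all $t\in[0,T]$, $u\in\mathcal M_{\mathcal U}$, $d\in\mathcal M_{\mathcal D}$, and $\chi,\tilde\chi\in\mathcal X$ with $|\chi-\tilde\chi|\le\delta$.

To describe pairs of trajectories, we write
$$
z=(\chi_1,\chi_2)\in\mathcal Z:=\mathcal X\times\mathcal X,\qquad v=(u_1,u_2,d)\in\mathcal M:=\mathcal M_{\mathcal U}\times\mathcal M_{\mathcal U}\times\mathcal M_{\mathcal D}.
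$$
Given $(z,v)$, let $x_i(t):=x(t,\chi_i,u_i,d)$ and $y_i(t):=y(t,\chi_i,u_i,d)$ for $i=1,2$. The subscript $\Delta$ denotes a difference, as in $\chi_\Delta=\chi_1-\chi_2$. By (4), $y_\Delta$ is locally essentially bounded, so the time integrals below are finite.

**Definition 1 (i-iIOSS [3]).** System (1) is i-iIOSS if, for some $\alpha,\alpha_x,\alpha_u,\alpha_y\in\mathcal K_\infty$ and $\lambda\in[0,1)$, all $t\ge0$, $z\in\mathcal Z$, and $v\in\mathcal M$ satisfy
$$
\alpha(|x_\Delta(t)|)\le\lambda^t\alpha_x(|\chi_\Delta|)+\int_0^t\lambda^{t-\tau}\big(\alpha_u(|u_\Delta(\tau)|)+\alpha_y(|y_\Delta(\tau)|)\big)\,d\tau. \tag{6}
$$

**Definition 2 (i-iIOSS Lyapunov function [3]).** A continuous $U:\mathcal Z\to\mathbb R_{\ge0}$ is an i-iIOSS Lyapunov function if, for some $\alpha_1,\alpha_2,\sigma_u,\sigma_y\in\mathcal K_\infty$ and $\lambda\in[0,1)$, all $t\ge0$, $z\in\mathcal Z$, and $v\in\mathcal M$ satisfy
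$$
\alpha_1(|\chi_\Delta|)\le U(z)\le\alpha_2(|\chi_\Delta|), \tag{7a}
$$
$$
U(x_1(t),x_2(t))\le\lambda^tU(z)+\int_0^t\lambda^{t-\tau}\big(\sigma_u(|u_\Delta(\tau)|)+\sigma_y(|y_\Delta(\tau)|)\big)\,d\tau. \tag{7b}
$$

## III. Converse Lyapunov Theorem for i-iIOSS

The equivalence below is [3, Th. 1]. The second assertion is a by-product of our construction.

**Theorem 1.** Under Assumptions 1 and 2, system (1) is i-iIOSS if and only if it has an i-iIOSS Lyapunov function. If (6) holds with $\lambda\in(0,1)$, this function can be chosen to satisfy (7) with the same $\lambda$ and with $\alpha_2=\alpha_x$, $\sigma_u=\alpha_u$, and $\sigma_y(s)=\alpha_y(2s)$.

*Proof. Part I (Sufficiency):* In (7b), bound the left-hand side from below and $U(z)$ from above by (7a). This gives (6) with $(\alpha,\alpha_x,\alpha_u,\alpha_y)=(\alpha_1,\alpha_2,\sigma_u,\sigma_y)$.

*Part II (Necessity):* Since (6) remains true when $\lambda$ is increased, we may assume $\lambda\in(0,1)$. For $\theta\in[0,1]$ and the trajectories generated by $(z,v)$, define
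$$
\ell_\theta(\tau):=\alpha_u(|u_\Delta(\tau)|)+\alpha_y\big((1+\theta)|y_\Delta(\tau)|\big),
$$
$$
J_\theta(t,z,v):=\lambda^{-t}\Big(\alpha\big((1-\theta)|x_\Delta(t)|\big)-\theta\Big)-\int_0^t\lambda^{-\tau}\ell_\theta(\tau)\,d\tau. \tag{8}
$$
The storage functions and their average are
$$
V_\theta(z):=\sup_{t\ge0,\ v\in\mathcal M}J_\theta(t,z,v)^+,\qquad U(z):=\int_0^1V_\theta(z)\,d\theta. \tag{9}
$$

*Bounds.* After multiplication by $\lambda^{-t}$, estimate (6) reads $J_0(t,z,v)\le\alpha_x(|\chi_\Delta|)$. Since $J_\theta\le J_0-\theta\lambda^{-t}$, we obtain
$$
J_\theta(t,z,v)\le\alpha_x(|\chi_\Delta|)-\theta\lambda^{-t}. \tag{10}
$$
Hence $0\le V_\theta(z)\le\alpha_x(|\chi_\Delta|)$. Moreover, $V_\theta(z)$ is non-increasing in $\theta$, so the integral in (9) exists. Taking $t=0$ in the supremum gives (7a) with $\alpha_2=\alpha_x$ and
$$
\alpha_1(s):=\int_0^1\big(\alpha((1-\theta)s)-\theta\big)^+d\theta .
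$$
The integrand is jointly continuous, zero for $s=0$, and non-decreasing in $s$, strictly so at $\theta=0$. Thus $\alpha_1$ is continuous and strictly increasing with $\alpha_1(0)=0$. As $\alpha_1(s)\ge\frac12\big(\alpha(s/2)-\frac12\big)$, it belongs to $\mathcal K_\infty$.

*Dissipation.* Fix $t,z,v$ and put $z':=(x_1(t),x_2(t))$. For $v'\in\mathcal M$, let $v''$ equal $v$ on $[0,t)$ and $v'(\cdot-t)$ on $[t,\infty)$. Let $s\ge0$. Using uniqueness of solutions and splitting the integral in (8) at $t$, we find
$$
J_\theta(s,z',v')=\lambda^tJ_\theta(t+s,z,v'')+\int_0^t\lambda^{t-\tau}\ell_\theta(\tau)\,d\tau\le\lambda^tV_\theta(z)+\int_0^t\lambda^{t-\tau}\ell_1(\tau)\,d\tau,
$$
where $\ell_\theta$ and $\ell_1$ are evaluated along $(z,v)$. The right-hand side is non-negative and independent of $(s,v')$, so it also bounds $V_\theta(z')$. Integration over $\theta$ yields (7b) with the stated gains.

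*Continuity.* For $R>0$, let $\mathcal Z_R:=\{z\in\mathcal Z:\alpha_x(|\chi_\Delta|)<R\}$. Appendix B establishes the following comparison.

**Claim 1.** For all $R>0$ and $\epsilon\in(0,1)$, there is $\delta>0$ such that
$$
V_{\theta+\epsilon}(z)\le V_\theta(\tilde z) \tag{11}
$$
for all $\theta\in[0,1-\epsilon]$ and all $z,\tilde z\in\mathcal Z_R$ with $|z-\tilde z|\le\delta$.

For such $z$ and $\tilde z$, it follows that
$$
U(z)=\int_0^\epsilon V_\theta(z)\,d\theta+\int_0^{1-\epsilon}V_{\theta+\epsilon}(z)\,d\theta\le\epsilon R+U(\tilde z).
$$
By symmetry, $|U(z)-U(\tilde z)|\le\epsilon R$. Hence $U$ is uniformly continuous on each $\mathcal Z_R$. These sets are open in $\mathcal Z$ and cover it, so $U$ is continuous. $\blacksquare$

**Remark 1.** By Theorem 1 and Part I of its proof, Definitions 1 and 2 admit exactly the same discount factors $\lambda\in(0,1)$ under Assumptions 1 and 2. The construction in [3] yields the factor $\sqrt\lambda$ and an input gain of at least $2\alpha_u$. On the other hand, it retains $\alpha_1=\alpha$ and $\sigma_y=\alpha_y$, which ours does not.

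## References

[1] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, vol. 29, pp. 279–290, 1997.

[2] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, vol. 59, no. 4, pp. 3017–3039, 2021.

[3] J. D. Schiller and M. A. Müller, "On an integral variant of incremental input/output-to-state stability and its use as a notion of nonlinear detectability," *IEEE Control Syst. Lett.*, 2023, doi:10.1109/LCSYS.2023.3286174. We refer to the version arXiv:2305.05442.

[4] B. Ingalls, "Integral-input-output to state stability," arXiv:math/0106138, 2001.

[5] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[6] P. Bachmann and A. Mironchenko, "Lyapunov characterization of boundedness of reachability sets for infinite-dimensional systems," arXiv:2603.04190, 2026.

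[7] Q. Chen, A. Mironchenko, and F. Wirth, "Lyapunov theory for output-to-state stability of nonlinear infinite-dimensional systems," arXiv:2611.26501, 2026.

[8] S. W. Hawking, "The existence of cosmic time functions," *Proc. R. Soc. Lond. A*, vol. 308, pp. 433–435, 1969.

[9] E. Minguzzi, "Causality theory for closed cone structures with applications," arXiv:1709.06494, 2017.

[10] Z.-P. Jiang, A. R. Teel, and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Syst.*, vol. 7, pp. 95–120, 1994.

[11] W. F. Osgood, "Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung," *Monatsh. Math. Phys.*, vol. 9, pp. 331–345, 1898.

[12] I. Bihari, "A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations," *Acta Math. Acad. Sci. Hungar.*, vol. 7, pp. 81–94, 1956.

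[13] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.

## Appendix

### A. Proof of Proposition 1

Let $0<c<r$, and let $w\ge0$ be continuous on an interval $I\subseteq[0,T]$ containing $0$. Then
$$
w(t)\le c+\int_0^t\kappa_1(w(\tau))\,d\tau\ \text{ on }I\quad\text{and}\quad\int_c^r\frac{ds}{\kappa_1(s)}>T\qquad\Longrightarrow\qquad w<r\ \text{ on }I. \tag{12}
$$
Indeed, the majorant $W(t):=c+\int_0^t\kappa_1(w)\,d\tau$ is positive and satisfies $\dot W\le\kappa_1(W)$. Hence $\int_c^{W(t)}ds/\kappa_1(s)\le t\le T$, which forces $W(t)<r$.

By (3) and a change of variables, the integral of $1/\kappa_1$ diverges at both $0$ and $\infty$. The second hypothesis in (12) can therefore be met by choosing $c$ small for given $r$, or $r$ large for given $c$.

Given $T,\eta>0$, take $r\in(0,\eta]$ with $\kappa_2(r)\le\eta$, and let $\delta:=c$ be small enough for this $r$. Consider two solutions $x,\tilde x$ with the same inputs and $|\chi-\tilde\chi|\le\delta$. By (2), we may apply (12) to $w=|x-\tilde x|$. Together with (4), this proves (5) for all $t\le T$ at which both solutions exist. Taking $\chi=\tilde\chi$ and letting $\eta\to0$ gives uniqueness.

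Finally, let $\mu>0$ be an essential bound for $|(u,d)|$ on $[0,T]$. Then $|\dot x|\le\kappa_1(|x|+\mu)$ almost everywhere, by (2) and $f(0,0,0)=0$. Apply (12) with $w=|x|+\mu$, $c=|\chi|+\mu$, and $r$ large. It shows that the solution stays bounded up to time $T$. Since $T$ is arbitrary, solutions are global. $\blacksquare$

### B. Proof of Claim 1

We use a scalar inequality. If $\gamma\in\mathcal K_\infty$, $\eta>0$, $0\le k\le2-\epsilon$, and $a,b\ge0$ satisfy $a\le b+\eta$, then
$$
\gamma(ka)\le\gamma\big((k+\epsilon)b\big)+\gamma(4\eta/\epsilon). \tag{13}
$$
Indeed, if $\epsilon a\le2\eta$, then $ka\le4\eta/\epsilon$. Otherwise, $(k+\epsilon)b\ge(k+\epsilon)(a-\eta)\ge ka+\epsilon a-2\eta\ge ka$.

Now choose $T>0$ and then $\eta>0$ such that
$$
\epsilon\lambda^{-T}\ge R,\qquad\alpha(4\eta/\epsilon)+T\alpha_y(4\eta/\epsilon)\le\epsilon. \tag{14}
$$
Let $\delta$ be given by Proposition 1 for $T$ and $\eta/2$. Take $\theta,z,\tilde z$ as in the claim. Since $V_\theta(\tilde z)\ge0$, it suffices to show that $J_{\theta+\epsilon}(t,z,v)\le V_\theta(\tilde z)$ for all $t\ge0$ and $v\in\mathcal M$.

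If $t\ge T$, then (10) and (14) give $J_{\theta+\epsilon}(t,z,v)\le R-\epsilon\lambda^{-T}\le0$.

If $t<T$, mark the signals generated by $(\tilde z,v)$ with a tilde. Applying (5) to each of the two trajectories gives $|x_\Delta|\le|\tilde x_\Delta|+\eta$ and $|\tilde y_\Delta|\le|y_\Delta|+\eta$ on $[0,T]$. By (13) with $k=1-\theta-\epsilon$ and with $k=1+\theta$, we have on $[0,T]$
$$
\begin{aligned}
\alpha\big((1-\theta-\epsilon)|x_\Delta|\big)&\le\alpha\big((1-\theta)|\tilde x_\Delta|\big)+\alpha(4\eta/\epsilon),\\
\alpha_y\big((1+\theta)|\tilde y_\Delta|\big)&\le\alpha_y\big((1+\theta+\epsilon)|y_\Delta|\big)+\alpha_y(4\eta/\epsilon).
\end{aligned}
$$
The input costs in (8) are the same for $z$ and $\tilde z$, and $\int_0^t\lambda^{-\tau}d\tau\le T\lambda^{-t}$. Therefore, by (14),
$$
J_{\theta+\epsilon}(t,z,v)-J_\theta(t,\tilde z,v)\le\lambda^{-t}\big(\alpha(4\eta/\epsilon)-\epsilon+T\alpha_y(4\eta/\epsilon)\big)\le0 .
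$$
Since $J_\theta(t,\tilde z,v)\le V_\theta(\tilde z)$, this proves (11). $\blacksquare$

**Remark 2.** The error term in (13) does not depend on the size of $a$ and $b$, which is why no bound on $x_\Delta$ or $y_\Delta$ is needed. The continuity proof in [3] relies instead on its Lemma 2, which asserts a pointwise bound on $y_\Delta$ given bounds on $|\chi_\Delta|$ and on a weighted integral of a $\mathcal K_\infty$ function of $|u_\Delta|$. As stated, that bound can fail when $h$ depends on $u$. For the scalar system $\dot x=-x$, $y=u$, which satisfies Assumptions 1 and 2, a sufficiently narrow pulse $u_\Delta$ makes the integral arbitrarily small while $|y_\Delta|$ reaches any prescribed height. The proof above shows that the theorem of [3] is unaffected.
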